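# The Minimal Rank of Probabilistic Chemical Reaction Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A cell that performs probabilistic inference must hold its beliefs in chemical concentrations, and each independent concentration has a cost. Chemical reaction networks (CRNs) that implement belief propagation can be shrunk by retracting the factor graph onto its core, but this leaves grids and dense graphs untouched. We determine, for every factor graph and all finite state spaces, how far any reduction can go if it keeps the fixed points distinct and depends continuously on the factor tables. The least possible stoichiometric rank is the least value of $\sum_{i\in D}(|E_i|-1)$, where $E_i$ is the state space of variable $i$ and deleting the variables in $D$ leaves at most one cycle per component. The lower bound is topological, holds for arbitrary kinetics, and survives large readout errors. It is attained by a network that always converges. Mass-action kinetics costs at most one further unit of rank, and none for binary pairwise models.

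## 1 Introduction

An organism that infers the state of its environment has to store the result. When the underlying model has cycles, belief propagation (BP) may admit several self-consistent answers to the same evidence. A chemical implementation then needs enough degrees of freedom to keep these answers apart while the model changes.

**Inference with CRNs.** Napp and Adams (2013) compile a factor graph into a mass-action network with one bundle of species per message. Montes and Sergeant-Perthuis (2026) shrink these networks using the retractions of Sergeant-Perthuis and Boitel (2025), abbreviated SP–B. The savings are large on trees and on cores with long tendrils. They are zero on grids and on dense random graphs.

**Beyond the core.** A core is irreducible only with respect to a list of moves. We ask what happens when every reduction is allowed, including those that introduce new species and new rate laws. We measure a network by its *rank*, the number of concentrations that remain independent after the conservation laws are imposed. A lower bound on the rank also bounds the numbers of species and of reactions.

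**Contributions.** We attach to each factor graph a number $\delta$ (Definition 4.3) and prove four results:

1. Every reduction that keeps the BP fixed points apart continuously has rank at least $\delta$ (Theorem 5.1, Corollary 5.2).
2. For binary variables this remains true if only the global minimizers of the Bethe free energy must be kept (Proposition 5.3).
3. A convergent network of rank $\delta$ exists (Theorem 6.2).
4. A convergent mass-action network of rank $\delta+1$ exists, and rank $\delta$ suffices for binary pairwise models (Theorem 6.3).

The first is the main new result. Earlier work characterizes when the fixed point is always unique, which is the case $\delta=0$. We know of no earlier lower bound on the rank that exceeds one. The upper bounds build on known convexity properties of the Bethe free energy, which are credited at the start of the appendix.

## 2 Main Results

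**The invariant.** A set $D$ of variables is a *deletion set* if removing it from the factor graph leaves at most one cycle in each component. The number $\delta$ is the smallest number of real parameters needed to list the beliefs on a deletion set.

**Fewer than $\delta$ coordinates confuse two answers.** We build a family of models over a sphere of dimension $\delta-1$. Each model has two very different fixed points. Antipodal points give the same model with the two fixed points exchanged. A Borsuk–Ulam argument then shows that any $\delta-1$ continuous measurements agree on one such pair.

**$\delta$ coordinates suffice.** Once the beliefs on a deletion set are clamped, the Bethe free energy is strictly convex in everything else. Minimizing out the other beliefs leaves a closed system for the clamped ones, with the free energy as a Lyapunov function. Its rate laws are algebraic, and a single auxiliary concentration makes them all polynomial.

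**Gains.** Table 1 compares the optimum with the retracted Napp–Adams network. The gains concern rank and species. Our mass-action networks may have many reactions, of high molecularity.

*Table 1. Rank for binary pairwise models (Section 7).*

| Graph | After SP–B retraction | Optimum $\delta$ |
|---|---|---|
| Cycle of length $c$ with tendrils | $8c$ | $0$ |
| $K_{2,n}$, $n\ge3$ | $16n$ | $1$ |
| $L\times L$ grid | $16L(L-1)$ | between $L(L-2)/3$ and $L^2/3$ |
| $K_n$, $n\ge3$ | $4n(n-1)$ | $n-3$ |
| $G(n,p)$, fixed $0<p<1$ | $(4+o(1))pn^2$ | $n-O(\log n)$ |

## 3 Background

**Factor graphs.** Let $G$ be a finite bipartite graph without isolated nodes, with variables $i\in I$ and factors $j\in J$. We write $i\in j$ for adjacency and $d_i$ for the degree of $i$. Variable $i$ has a finite state space $E_i$ with $|E_i|\ge2$. Factor $j$ has a strictly positive table $\psi_j$ on $\prod_{i\in j}E_i$. The model is *binary pairwise* if all $|E_i|=2$ and every factor has at most two variables.

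**Belief propagation.** A BP fixed point is a family of positive probability vectors satisfying

$$
S^{j\to i}(x_i)\propto\sum_{x_{j\setminus i}}\psi_j(x_j)\prod_{i'\in j\setminus i}P^{i'\to j}(x_{i'}),\qquad
P^{i\to j}\propto\prod_{j'\ni i,\ j'\ne j}S^{j'\to i}. \tag{1}
$$

Its beliefs are $b_i\propto\prod_{j\ni i}S^{j\to i}$ and $b_j\propto\psi_j\prod_{i\in j}P^{i\to j}$. Given $\psi$, messages and beliefs determine each other continuously, so we identify them. For a set $\Theta$ of tables, $\mathrm{Fix}(\Theta)$ is the space of pairs $(\psi,b)$ with $\psi\in\Theta$ and $b$ a fixed point for $\psi$.

Let $\mathbb L$ be the polytope of families of distributions $(b_i,b_j)$ in which $b_j$ has marginal $b_i$ for each $i\in j$. The BP fixed points are exactly the critical points, in the relative interior of $\mathbb L$, of the Bethe free energy (Yedidia et al., 2005)

$$
F_\psi(b)=\sum_j\sum_{x_j}b_j\log\frac{b_j}{\psi_j}-\sum_i(d_i-1)\sum_{x_i}b_i\log b_i .
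$$

**Chemical reaction networks.** A CRN $\Gamma$ has finitely many species and reactions. The net changes of the reactions span its stoichiometric subspace $W$, and $\operatorname{rank}\Gamma=\dim W$. A trajectory stays in one coset of $W$, called its *class*.

Here the reactions are fixed, each table $\psi$ selects a class, and each reaction rate is a nonnegative continuous function of $\psi$ and of the positive concentrations in that class. Under *mass action*, the rate is the reactant monomial times a positive constant that depends continuously on $\psi$.

## 4 Realization Conditions and the Deletion Number

Fix a compact set $\Theta$ of tables. The following conditions describe what a reduction must achieve, and place no restriction on how it is obtained.

**(C1) Continuous encoding.** There is a continuous map $\sigma$ on $\mathrm{Fix}(\Theta)$ such that $\sigma(\psi,b)$ is a positive steady state in the class selected by $\psi$.

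**(C2) Separation.** For each $\psi$, distinct fixed points have distinct images.

**(C3) Convergence.** For each $\psi$, every trajectory with a positive initial state in the selected class converges to some $\sigma(\psi,b)$.

**Definition 4.1 (Realization).** A CRN satisfying (C1) and (C2) is a *realization* of $G$ over $\Theta$. It is *convergent* if it also satisfies (C3).

Continuity of $\sigma$ is often automatic. Suppose the pairs (table, positive steady state in its class) form a compact set, and a continuous readout puts them in bijection with $\mathrm{Fix}(\Theta)$. Then the inverse of the readout is continuous and serves as $\sigma$.

**Proposition 4.2 (Compiled networks).** For a sufficiently small recycling rate, the Napp–Adams network of $G$ is a realization over $\Theta$, of rank $2\sum_i d_i|E_i|$. The network compiled from any SP–B retract of $G$ is also a realization of $G$.

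**Definition 4.3 (Deletion number).** A *pseudoforest* is a graph with at most one cycle in each component. A set $D\subseteq I$ is a *deletion set* if $G-D$ is a pseudoforest. Put

$$
\delta=\delta(G)=\min_{D\text{ a deletion set}}\ \sum_{i\in D}(|E_i|-1).
$$

Removing a leaf of $G$ does not change $\delta$, so $\delta$ is invariant under SP–B retractions. If $\delta=0$, every table has a unique fixed point (Lemma 6.1 with $D=\varnothing$), and nothing needs to be separated. From now on $\delta\ge1$.

**Theorem 4.4 (Optimal reduction).** Let $\Theta$ consist of all tables with entries in $[1/\Lambda,\Lambda]$, where $\Lambda$ is sufficiently large.

1. The least rank of a realization over $\Theta$ is $\delta$.
2. The least rank of a mass-action realization is $\delta$ or $\delta+1$. For binary pairwise models it is $\delta$.

Both statements also hold for convergent realizations.

Theorem 4.4 follows by combining Corollary 5.2 with Theorems 6.2 and 6.3.

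## 5 The Lower Bound

**Theorem 5.1 (Collision of fixed points).** For every $0<\varepsilon<1$ there is a compact set $\Theta_\varepsilon$ of strictly positive tables with the following property. For every continuous map $\sigma:\mathrm{Fix}(\Theta_\varepsilon)\to\mathbb R^{\delta-1}$ there are a table $\psi\in\Theta_\varepsilon$, two fixed points $b^+,b^-$ for $\psi$, and a variable $i$, such that

$$
\sigma(\psi,b^+)=\sigma(\psi,b^-)\qquad\text{and}\qquad \|b_i^+-b_i^-\|_{\mathrm{TV}}\ge1-\varepsilon .
$$

**Corollary 5.2 (Rank bound).** Suppose that $\Gamma$ satisfies (C1) over a set containing $\Theta_\varepsilon$, and that $\operatorname{rank}\Gamma<\delta$. Then (C2) fails. Moreover, any rule that reads beliefs from the table and the steady state errs by at least $(1-\varepsilon)/2$ in total variation, at some variable of some fixed point.

*Proof.* A linear projection onto $W$ is injective on each class. Apply Theorem 5.1 to its composite with $\sigma$. The readout receives the same input for $b^+$ and $b^-$, so the triangle inequality gives the error bound. ∎

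One might hope to save rank by discarding saddles and inferior local minima. For binary variables this does not help.

**Proposition 5.3 (Global minimizers).** If all variables are binary, Theorem 5.1 holds with $\mathrm{Fix}(\Theta_\varepsilon)$ replaced by the subspace of pairs $(\psi,b)$ in which $b$ is a global minimizer of $F_\psi$.

## 6 Networks That Attain the Bound

### 6.1 Clamping a deletion set

Fix a deletion set $D$ attaining $\delta$. Let $q=(q_i)_{i\in D}$ range over families of positive probability vectors.

**Lemma 6.1 (Clamping).** On the slice $\{b\in\mathbb L: b_i=q_i\text{ for }i\in D\}$, the function $F_\psi$ has a unique minimizer $b(\psi,q)$. It is positive, and it is analytic and semialgebraic in $(\psi,q)$. Put $\bar F_\psi(q)=F_\psi(b(\psi,q))$. There are probability vectors $T_i(\psi,q)$, analytic and semialgebraic, such that:

1. $d\bar F_\psi=\sum_{i\in D}\langle\log q_i-\log T_i,\ dq_i\rangle$.
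2. The map $q\mapsto b(\psi,q)$ is a bijection from the solutions of $q=T(\psi,q)$ to the BP fixed points.
3. For compact $\Theta$ there is $\varepsilon_0>0$ with $T_{ik}(\psi,q)\ge2\varepsilon_0$ for all $\psi\in\Theta$ and all $q,i,k$.

**Theorem 6.2 (Optimal network).** Take species $Q_{ik}$ with concentrations $q_{ik}$, for $i\in D$ and $k\in E_i$, in the class $\sum_kq_{ik}=1$. Take the reactions

$$
Q_{il}\longrightarrow Q_{ik}\quad\text{at rate}\quad T_{ik}(\psi,q)\,q_{il}\qquad(k\ne l).
$$

This is a convergent realization of rank $\delta$ over every compact $\Theta$. A steady state is linearly stable exactly when the Hessian of $F_\psi$ on $\mathbb L$ is positive definite at the corresponding fixed point.

### 6.2 Mass-action kinetics

**Theorem 6.3 (Mass-action realization).** Let $\Theta$ be compact.

1. There is a convergent mass-action realization of rank $\delta+1$, with $\delta+|D|+2$ species, whose rate constants are polynomials in the table entries.
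2. If the model is binary pairwise, there is a convergent mass-action realization of rank $\delta$, with $2\delta$ species.

In both cases the beliefs on $D$ are affine functions of the steady-state concentrations.

These realizations are exact at all fixed points, including degenerate ones. No limit of fast reactions is taken.

## 7 Benchmark Families

Consider a model with $K$ states per variable and one factor per edge of a simple graph $H$. Then $\delta=(K-1)\pi(H)$, where $\pi(H)$ is the least number of vertices whose removal makes $H$ a pseudoforest. By Proposition 4.2, the retracted network has rank $4K$ per edge of the core. This gives the middle column of Table 1.

**Complete and bipartite graphs.** The largest induced pseudoforest of $K_n$ is a triangle, so $\pi=n-3$. For $n\ge3$ the graph $K_{2,n}$ is not a pseudoforest, and deleting one vertex leaves a star, so $\pi=1$. Retraction can therefore miss the optimum by an unbounded factor.

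**Grids.** The $L\times L$ grid has $2L(L-1)$ edges, and deleting a vertex removes at most four. A pseudoforest has no more edges than vertices. Hence $2L(L-1)-4\pi\le L^2-\pi$, that is, $\pi\ge L(L-2)/3$. Deleting the vertices $(x,y)$ in the smallest residue class of $x+y$ modulo $3$ leaves disjoint paths, so $\pi\le L^2/3$. On large binary grids the rank falls by a factor tending to $48$, and no realization does better.

**Dense random graphs.** A pseudoforest is 3-colorable. For fixed $p$, with high probability all independent sets of $G(n,p)$ have size $O(\log n)$. Hence $\pi=n-O(\log n)$.

**Finding the optimum.** Vertex deletion to a nontrivial hereditary class recognizable in polynomial time is NP-complete (Lewis and Yannakakis, 1980). Computing the optimal rank is therefore NP-hard, even for binary pairwise models under mass action.

## Future Work

We have not decided whether mass action ever needs rank $\delta+1$, or whether Proposition 5.3 extends to larger state spaces. Our lower bound also varies the interactions. If these are frozen and only the sensory evidence varies, the optimal rank depends on their values. It is at most $\delta$, and determining it would be of direct use in designing a cell for one fixed task.

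## Impact Statement

The results are mathematical limits on a model of molecular computation. We foresee no direct societal risk from them.

# Appendix

## Earlier Work on Reduction

Structural methods (Hirono et al., 2021), Laplacian methods (Rao et al., 2013) and the retractions used by Montes and Sergeant-Perthuis (2026) each supply a way to shrink a network. Corollary 5.2 limits any such method whose output satisfies (C1) and (C2).

Cutting cycles at a few variables goes back to Pearl (1986). Teh and Welling (2001) clamp marginals and minimize the Bethe free energy on the remaining forest. Fiedler et al. (2013) show that feedback vertex sets are the determining sets of regulatory networks. Their necessity result concerns subsets of the given coordinates and allows arbitrary nonlinearities. Ours concerns all continuous coordinates and the specific equations (1).

The Bethe free energy is known to be convex on graphs with at most one cycle (Heskes, 2004; Watanabe and Fukumizu, 2011), and Watanabe (2011) classifies uniqueness for signed binary models. The work closest to Lemma 6.1 is Watanabe (2026b, §2.1). It shows, for binary pairwise models, that the Hessian block on an induced pseudoforest is positive definite. In that case it already follows that the beliefs on a deletion set determine the fixed point. Lemma 6.1 extends this to all factor graphs, by an allocation argument in the style of Heskes. Counts of fixed points (Watanabe, 2026a) give no bound on the rank beyond one, since a rank-one network can have arbitrarily many steady states.

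The use of the Borsuk–Ulam theorem against continuous encodings is familiar from nonlinear approximation (DeVore et al., 1989). Our tables are modeled on the spin systems of Mattis (1976). Hemery and Fages (2022) realize algebraic functions by mass-action networks. Lemma C.1 adapts the normalization argument of Artin and Mazur (1965).

## A Conceptual Overview and Scope

The rank is the dimension of the chemical state. It does not measure the cost of evaluating the rates. The rate laws of Theorem 6.2 involve solving a convex problem, and Theorem 6.3 moves that cost into the list of reactions.

Continuity in (C1) is essential, because for a single table any finite set of fixed points can be labeled by one number. The obstruction appears when one set of reactions must serve a whole range of tables. Appendix D shows it on five variables.

## B Topological and Analytic Background

The first tool combines the theorems of Brouwer and Borsuk–Ulam by a standard parity argument.

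**Lemma B.1.** Let $C=[0,1]^m$, and let $\Phi:\mathbb S^n\times C\to C$ be continuous with $\Phi(-v,z)=\Phi(v,z)$. Put $Z=\{(v,z):\Phi(v,z)=z\}$. Then every continuous map $\Delta:Z\to\mathbb R^n$ with $\Delta(-v,z)=-\Delta(v,z)$ has a zero.

*Proof.* Extend $\Delta$ to $\mathbb S^n\times\mathbb R^m$ by Tietze's theorem, and take the odd part in $v$. Extend $\Phi$ by first projecting $z$ onto $C$. Then $(\Delta,\,z-\Phi)$ is a section of a vector bundle of rank $n+m$ over $\mathbb{RP}^n\times\mathbb R^m$.

Deform it linearly to the section $((v_1,\dots,v_n),\,z)$. Throughout the deformation all zeros lie in the compact set $\mathbb{RP}^n\times C$. The final section has exactly one zero, which is transverse. The mod 2 intersection number with the zero section is therefore $1$, so the original section vanishes somewhere. That point lies in $Z$. ∎

We also use two classical facts.

**Fact B.2 (Łojasiewicz; see Absil et al., 2005).** Let $g$ and $V$ be analytic near a compact set that is forward invariant under $\dot x=g(x)$. Suppose $\dot V\le-c(|\nabla V|^2+|g|^2)$ on that set, with $c>0$. Then every trajectory in the set converges to a zero of $g$.

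**Fact B.3 (Pólya, 1928, in multihomogeneous form).** Let a polynomial be homogeneous in each of several groups of variables and positive on the product of their simplices. After multiplication by any sufficiently high power of the product of the group sums, all its coefficients are positive.

Positivity of the coefficients is an open condition, so one power works for a compact family of such polynomials.

## C Proofs of Propositions, Lemmas, and Theorems

### Proof of Proposition 4.2

A Napp–Adams bundle $B$ on variable $i$ has a zero species $B_0$ and $|E_i|$ coordinate species $B_k$. The conversion $B_0\to B_k$ is catalyzed by the input bundles according to (1), and $B_k\to B_0$ has rate constant $\kappa_r$. There are two bundles per edge of $G$, which gives the rank.

Give each bundle total concentration $1$. For $(\psi,b)\in\mathrm{Fix}(\Theta)$, let the coordinate species of $B$ equal $m_B$ times the corresponding message. This is a steady state exactly when

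$$
m_B=\frac{c_B\prod_{B'}m_{B'}}{\kappa_r+c_B\prod_{B'}m_{B'}}\quad\text{for all }B.
$$

Here $B'$ runs over the inputs of $B$, and $c_B$ is a positive continuous function on $\mathrm{Fix}(\Theta)$. That space is compact, because the ratio of two entries of $S^{j\to i}$ is at most $\max\psi_j/\min\psi_j$.

For small $\kappa_r$, the right side is a uniform contraction of the cube $\frac12\le m_B\le1$. Its fixed point depends continuously on $(\psi,b)$ and has $m_B<1$. This gives (C1), and normalizing the bundles gives (C2). Retractions induce continuous bijections of fixed points (Sergeant-Perthuis and Boitel, 2025), so the same argument applies after retraction. ∎

### Proof of Theorem 5.1

**Step 1: a sphere on which two cycles always remain active.** Let $V_i$ be the space of functions on $E_i$ with sum zero. A choice of basis in each $V_i$ identifies $\bigoplus_iV_i$ with $\mathbb R^M$, where $M\ge\delta$. Let $U\subseteq\mathbb R^M$ consist of the values, at $M$ fixed distinct points, of the real polynomials of degree less than $\delta$. Then $\dim U=\delta$, and a nonzero $v\in U$ has fewer than $\delta$ zero coordinates.

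A deletion set $D$ carries at least $\delta$ coordinates, so $\max_{i\in D}\|v_i\|_1$ is a norm on $U$. Choose a sphere $\mathbb S\subset U$, centered at $0$, on which all these norms are at least $3$. For $v\in\mathbb S$, the set $\{i:\|v_i\|_1<3\}$ is then not a deletion set.

Call a subgraph of $G$ *branched* if it is connected, has minimum degree at least two, and is not a cycle. Repeatedly pruning the leaves of a component with more than one cycle gives a branched subgraph. Therefore:

$$
\text{for each }v\in\mathbb S,\text{ some branched subgraph has }\|v_i\|_1\ge3\text{ at all its variables.} \tag{2}
$$

Let $[x]$ be the point of $[0,1]$ nearest to $x$. For variables $i$ and branched subgraphs $H$, put

$$
\chi_i(v)=\big[\|v_i\|_1-1\big],\qquad \lambda_H(v)=\min_{i\in H\cap I}\big[\|v_i\|_1-2\big].
$$

These functions are continuous and even. If $\lambda_H>0$, then $\chi_i=1$ at every variable of $H$.

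**Step 2: a barrier that keeps messages away from zero.** Put $a\oplus a'=(a+a')/(1+aa')$. On $[0,1)$ this operation is associative and increasing, and $\lambda a\oplus\lambda a'\ge\lambda(a\oplus a')$ for $0\le\lambda\le1$.

An *arc* is an edge of $G$ with a direction. The *predecessors* of the arc $u\to u'$ are the arcs entering $u$ other than $u'\to u$. For a vector $z$ indexed by arcs, let $\Phi^0_e(z)$ be the $\oplus$-sum of $z$ over the predecessors of $e$. An empty sum is $0$.

Let $n_G$ be the number of nodes of $G$. Choose $0<\omega<1$ with $\omega^2>1-\varepsilon/2$. Then choose $0<t_-<t<t_+<1$ with

$$
t_-^{\,n_G+1}\ge(1+\omega^2)/2 .
$$

In particular $t_-^{\,n_G+1}\ge\omega$.

Let $H$ be branched and $e$ an arc of $H$. Walk backward from the tail of $e$ through nodes of degree two in $H$, and let $r(e)\le n_G$ be the number of steps needed to reach a node of degree at least three. Put $\ell^H_e=\omega\,t_-^{\,r(e)}$, and put $\ell^H_e=0$ for arcs outside $H$. Then $\omega^2\le\ell^H_e\le t_-$ on $H$, and

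$$
\ell^H\le t_-\Phi^0(\ell^H). \tag{3}
$$

Indeed, if $r(e)\ge1$, then $e$ has one predecessor in $H$ and equality holds at $e$. If $r(e)=0$, it has at least two, each with value at least $\omega t_-^{n_G}$. Hence $t_-\Phi^0_e(\ell^H)\ge2\omega t_-^{n_G+1}/(1+\omega^2)\ge\omega$.

Define $\ell(v)=\max_H\lambda_H(v)\,\ell^H$, coordinatewise, and

$$
C_v=\{z:\ \ell_e(v)\le z_e\le t_+\text{ for all arcs }e\}.
$$

**Step 3: each active variable imitates a spin.** For a small $\eta>0$, define a probability vector $\varphi_i$ and a function $s_i:E_i\to(-1,1)$ by

$$
\varphi_i(x)\propto|v_i(x)|+\eta,\qquad s_i(x)=\frac{v_i(x)}{|v_i(x)|+\eta}.
$$

Under $\varphi_i$ we have $\mathbb E s_i=0$. If $\chi_i>0$, we also have $\mathbb E(1-|s_i|)\le|E_i|\eta$. For such variables, each moment of $s_i$ tends to that of a uniform sign as $\eta\to0$, uniformly in $v$.

For a list $a$ of at most $d_i$ numbers in $[-t_+,t_+]$, put

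$$
\mu_i(a)=\frac{\mathbb E\big[s_i\prod_k(1+a_ks_i)\big]}{\mathbb E\big[\prod_k(1+a_ks_i)\big]} .
$$

This is a rational function of $a$ and of the moments, with denominator at least $(1-t_+)^{d_i}$. For a uniform sign it equals $\bigoplus_ka_k$. Hence

$$
\mu_i(a)\to\textstyle\bigoplus_k a_k\quad\text{in }C^1\text{ as }\eta\to0,\text{ uniformly over }v\text{ with }\chi_i(v)>0. \tag{4}
$$

Let $z$ have entries in $[0,t_+]$. Write $a_{ij}$ for its entry on the arc $j\to i$, and $h_{ij}$ for its entry on $i\to j$. For each edge $ij$, define $c_{ij}$, $\alpha_{ij}$ and $m_{ij}$ by

$$
c_{ij}=\bigoplus_{i'\in j\setminus i}h_{i'j},\qquad
\alpha_{ij}\pm m_{ij}=\mu_i\big(\pm(a_{ij'})_{j'\ne j}\big).
$$

Put $t_i=t\chi_i(v)$. Dropping the subscript $ij$, define

$$
\xi=\frac{-t_i\alpha}{1-t_ic^2hm},\qquad
\Phi_{j\to i}(v,z)=t_ic,\qquad
\Phi_{i\to j}(v,z)=\frac{t_im}{1+t_ic^2\xi\alpha}. \tag{5}
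$$

The first denominator is at least $1-t$. If $\chi_i=0$, all three quantities in (5) vanish.

If $\chi_i>0$, then (4) gives $\alpha\to0$ and hence $\xi\to0$, uniformly. The difference $m-\Phi^0_{i\to j}(z)$ vanishes when all $a_{ij'}$ with $j'\ne j$ are zero, and its gradient tends to zero uniformly. Since $\Phi^0_{i\to j}(z)\ge\max_{j'\ne j}a_{ij'}$, we obtain the multiplicative estimate $m=(1+o(1))\,\Phi^0_{i\to j}(z)$.

We may therefore fix $\eta$ so small that $\Phi$ is continuous, the error in (4) is less than $\varepsilon/2$, and

$$
2|\xi|<1-t,\qquad t_-\chi_i\,\Phi^0_e(z)\le\Phi_e(v,z)\le t_+ \tag{6}
$$

for both arcs $e$ of every edge $ij$.

If $z\in C_v$ and $e$ is an arc of a branched subgraph $H$ with $\lambda_H>0$, then (3) and (6) give

$$
\Phi_e(v,z)\ge t_-\Phi^0_e(\lambda_H\ell^H)\ge\lambda_H\,t_-\Phi_e^0(\ell^H)\ge\lambda_H\ell^H_e .
$$

Also $\Phi\ge0$. Thus $\Phi(v,\cdot)$ maps $C_v$ into itself. Let

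$$
Z=\{(v,z):\ v\in\mathbb S,\ z\in C_v,\ \Phi(v,z)=z\}.
$$

**Step 4: one table with two fixed points.** For $(v,z)\in Z$ and $\tau\in\{\pm1\}$, put

$$
w_{ij}(s,\tau)=1+t_is\tau+\xi_{ij}\,(\tau+t_ic_{ij}^2s),
$$

$$
\psi_j(x_j)=\prod_{i\in j}\varphi_i(x_i)^{1/d_i}\cdot\sum_{\tau=\pm1}\ \prod_{i\in j}w_{ij}\big(s_i(x_i),\tau\big).
$$

By (6), $w_{ij}>0$ for $|s|\le1$. These tables are therefore strictly positive, and they form a compact set $\Theta_\varepsilon$.

For each choice of sign, we claim that

$$
S^{j\to i}\propto\varphi_i^{1/d_i}\,(1\pm a_{ij}s_i) \tag{7}
$$

defines a BP fixed point $b^\pm(v,z)$, with $P$ given by the second equation of (1).

On $Z$, the equations (5) read

$$
a=t_ic,\qquad h(1+t_ic^2\xi\alpha)=t_im,\qquad \xi+t_i\alpha=t_ic^2\xi hm .
$$

Expanding both sides with these relations gives

$$
w(\alpha\pm m,\tau)=\big(1+t_ic^2\xi(\alpha\pm m)\big)(1\pm h\tau), \tag{8}
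$$

$$
\tfrac12\sum_\tau(1\pm c\tau)\,w(s,\tau)=(1\pm c\xi)(1\pm as). \tag{9}
$$

Now evaluate the first equation of (1). For $i'\in j\setminus i$, the weight $\varphi_{i'}^{1/d_{i'}}P^{i'\to j}$ is proportional to $\varphi_{i'}\prod_{j'\ne j}(1\pm a_{i'j'}s_{i'})$. Under this weight, $s_{i'}$ has mean $\alpha_{i'j}\pm m_{i'j}$. Since $w$ is affine in $s$, identity (8) shows that the sum over $x_{i'}$ is proportional to $1\pm h_{i'j}\tau$. The product of these terms is proportional to $1\pm c_{ij}\tau$. Summing over $\tau$ with (9) returns (7), which proves the claim.

By (2), some variable $i$ with $\chi_i=1$ has an entry $a_{ij}\ge\omega^2$. Its beliefs are $b_i^\pm\propto\varphi_i\prod_j(1\pm a_{ij}s_i)$. By (4), the mean of $s_i$ is at least $1-\varepsilon$ under $b_i^+$ and at most $-(1-\varepsilon)$ under $b_i^-$. Since $|s_i|\le1$,

$$
\|b_i^+-b_i^-\|_{\mathrm{TV}}\ge1-\varepsilon .
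$$

**Step 5: antipodal symmetry.** Replace $v$ by $-v$ and keep $z$. This preserves $\varphi_i$, $t_i$ and $C_v$, and it negates $s_i$. It replaces $\mu_i(a)$ by $-\mu_i(-a)$, so it preserves $m$ and negates $\alpha$ and $\xi$.

Consequently $\Phi$ is even in $v$. The function $w_{ij}(s_i(x),\tau)$ changes only by $\tau\mapsto-\tau$, so $\psi$ is even too. The two signs in (7) are exchanged. It follows that

$$
\Delta(v,z)=\sigma(\psi,b^+)-\sigma(\psi,b^-)\in\mathbb R^{\delta-1}
$$

is continuous on $Z$ and odd in $v$.

Since $\ell(v)\le t_-<t_+$, rescaling each coordinate identifies $C_v$ with the unit cube, continuously and evenly in $v$. Lemma B.1 with $n=\delta-1$ gives a zero of $\Delta$. ∎

### Proof of Proposition 5.3

Keep Steps 1 and 2 above. Take $\varphi_i$ uniform and $s_i=\operatorname{sign}v_i$, which is an exact uniform sign whenever $t_i>0$. Then $\xi=0$, $w_{ij}=1+t_is_i\tau$, and $\Phi_e=t_i\Phi^0_e$ for arcs at $i$.

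Let $z^*(v)$ be the largest fixed point of this monotone map. It is the decreasing limit of the iterates of the all-ones vector. It is even in $v$ and upper semicontinuous, and $z^*(v)\ge\ell(v)$.

To prove lower semicontinuity, fix $v$ and $0<\lambda<1$. The iterates of $\lambda z^*$ are nondecreasing. The first step is a strict increase at every arc of the support of $z^*$ that has at least two predecessors in the support. A strict increase passes from an arc to its successors in the support.

From any arc of the support, walk backward for as long as the predecessor in the support is unique. The values of $z^*$ strictly increase along this walk, because $t<1$. So the walk ends at an arc with at least two such predecessors. Hence, for some $N$, we have $\Phi(v,\cdot)^N(\lambda z^*(v))>\lambda z^*(v)$ on the whole support.

For $v'$ near $v$, it follows that $\Phi(v',\cdot)^N(\lambda z^*(v))\ge\lambda z^*(v)$ on all arcs. Monotonicity gives $z^*(v')\ge\lambda z^*(v)$. Thus $z^*$ is continuous.

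The tables and the messages (7) at $z=z^*(v)$ are continuous in $v$, since $t_i$ and $a_{ij}$ vanish near any point where $s_i$ jumps. The Borsuk–Ulam theorem, applied to $\Delta(v,z^*(v))$, gives the collision.

It remains to show that $b^\pm$ are global minimizers. Consider the Ising model on $G$ with spins $s_i,\tau_j$ and edge weights $1+t_is_i\tau_j$, labeling the two states arbitrarily when $t_i=0$. Its BP update is $\Phi$. Let $F^{\rm Is}$ be its Bethe free energy. For an Ising model with nonnegative couplings and fields, BP started from the all-ones messages converges to a fixed point that globally minimizes the Bethe free energy (Koehler, 2019, Theorem 1.3). So $z^*$ minimizes $F^{\rm Is}$, and by symmetry so does $-z^*$.

Given $b\in\mathbb L$, extend each $b_j$ by drawing $\tau_j$ with conditional probability proportional to $\prod_{i\in j}w_{ij}$. Let $\tilde b$ be the resulting node and edge marginals. Subadditivity of entropy, conditional on $\tau_j$, gives

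$$
F_\psi(b)\ge F^{\rm Is}(\tilde b)+\text{const}.
$$

Equality holds when the variables of each factor are independent given $\tau_j$. This is the case for $b^\pm$, whose extensions have the Ising beliefs of $\pm z^*$ as marginals. Hence $b^\pm$ minimize $F_\psi$. ∎

### Proof of Lemma 6.1

Orient the pseudoforest $G-D$ so that every node has out-degree at most one: direct each cycle cyclically, and direct all other edges toward the cycle or toward a root. A *sink* is a node of out-degree zero. For any numbers $n_u$ on the nodes of $G$ that vanish on $D$,

$$
\sum_jn_j-\sum_i(d_i-1)n_i=\sum_{j\to i}(n_j-n_i)+\sum_{\text{sinks }u}n_u . \tag{10}
$$

**Strict convexity.** Let $b$ be a positive point of the slice and $\dot b$ a tangent vector to the slice. Put $f_u=\dot b_u/b_u$ and $n_u=\mathbb E_{b_u}f_u^2$. The second derivative of $F_\psi$ along $\dot b$ is (10). Each $f_u$ has mean zero, and $f_i=\mathbb E_{b_j}[f_j\mid x_i]$ for $i\in j$. So every term on the right of (10) is nonnegative.

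Suppose that all these terms vanish and $\dot b\ne0$. Then $f_j=f_i$ whenever $j\to i$, and $f_u=0$ at sinks. In particular some $f_i$ is nonzero. Choose $i$ with $n_i$ maximal. It is neither a sink nor in $D$, so there is an edge $i\to j$. Then $f_j\ne0$, so $j\to i'$ for some $i'\ne i$, and $f_j=f_{i'}$.

This is a nonconstant function of $x_{i'}$. Since $b_j$ has full support, conditioning it on $x_i$ strictly lowers its norm. Thus $n_i<n_{i'}$, a contradiction. The Hessian on the slice is therefore positive definite.

**Positivity of the minimizer.** Let $b$ be a point of the slice with a zero entry, and let $Z_u$ be the zero set of $b_u$. Take a positive point $b'$ of the slice, for instance one made of product distributions. As $\theta\downarrow0$,

$$
F_\psi((1-\theta)b+\theta b')-F_\psi(b)=c\,\theta\log\theta+O(\theta),
$$

where $c$ is (10) with $n_u=b'_u(Z_u)$. Since $Z_j\supseteq\{x_j:x_i\in Z_i\}$, all terms are nonnegative.

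Suppose $c=0$. Then $Z_u$ is empty at sinks, and $Z_j=\{x_j:x_i\in Z_i\}$ whenever $j\to i$. So some $Z_i$ is nonempty, and as before there is a path $i\to j\to i'$. This gives $\{x_i\in Z_i\}\subseteq\{x_{i'}\in Z_{i'}\}$, which forces $Z_{i'}=E_{i'}$. That is impossible. Hence $c>0$, and $b$ is not a minimizer.

The minimizer is therefore positive, and it is the only positive critical point on the slice. It is analytic in $(\psi,q)$ by the implicit function theorem.

**The differential.** Stationarity under changes of $b_j$ that preserve its one-variable marginals gives $b_j\propto\psi_j\prod_{i\in j}P^{i\to j}$, for unique positive probability vectors $P^{i\to j}$. Define $S^{j\to i}$ by the first equation of (1). Let $T_i\propto\prod_{j\ni i}S^{j\to i}$, for every $i\in I$.

Marginalization gives $b_i\propto P^{i\to j}S^{j\to i}$, so $\prod_jP^{i\to j}\propto b_i^{d_i}/T_i$. Along $\mathbb L$, at the minimizer, we obtain

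$$
dF_\psi=\sum_{i\in I}\Big\langle\sum_{j\ni i}\log P^{i\to j}-(d_i-1)\log b_i,\ db_i\Big\rangle=\sum_{i\in I}\langle\log b_i-\log T_i,\ db_i\rangle .
$$

The $db_i$ can be arbitrary vectors of sum zero. Stationarity on the slice thus means $b_i=T_i$ for $i\notin D$, which proves (1) of the lemma. Stationarity on $\mathbb L$ means in addition that $q_i=T_i$ on $D$. Every BP fixed point is a critical point of its own slice, so (2) follows.

The stationarity conditions are polynomial in $\psi$, $b$, $P$ and normalizing constants, so all these functions are semialgebraic. Finally, the ratio of two entries of $T_i$ is at most $\prod_{j\ni i}(\max\psi_j/\min\psi_j)$, which gives (3). ∎

### Proof of Theorem 6.2

The rank is $\sum_{i\in D}(|E_i|-1)=\delta$, and the equations are $\dot q=f$ with $f=T-q$. By Lemma 6.1(2), the map $\sigma(\psi,b)=(b_i)_{i\in D}$ satisfies (C1) and (C2), and every positive steady state is in its image.

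By Lemma 6.1(3), the compact set where all $q_{ik}\ge\theta$ is forward invariant for $0<\theta\le\varepsilon_0$. On this set,

$$
\nabla\bar F_\psi\cdot f=-\sum_{i,k}(\log q_{ik}-\log T_{ik})(q_{ik}-T_{ik})\le-|f|^2,\qquad|\nabla\bar F_\psi|\le|f|/\theta . \tag{11}
$$

Fact B.2 gives (C3).

In the metric $\sum dq_{ik}^2/q_{ik}$, the gradient of $\bar F_\psi$ is $-f+O(|f|^2)$. A steady state is therefore linearly stable exactly when the Hessian of $\bar F_\psi$ is positive definite. That Hessian is the Schur complement, in the Hessian of $F_\psi$, of the positive definite block along the slice. ∎

### Proof of Theorem 6.3

We first show that one auxiliary quantity makes all the rate laws rational.

**Lemma C.1.** Let $\Omega\subseteq\mathbb R^n$ be connected and open, and let $X\subset\Omega$ be compact and nonempty. Let $g_1,\dots,g_m$ be analytic on $\Omega$ and algebraic over the field $\mathbb R(w)$ of rational functions. Then there are an analytic function $y$ on $\Omega$ and polynomials $R,N_0,\dots,N_m$ in $(w,Y)$ such that, for $w\in X$ and $Y=y(w)$,

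$$
R=0,\qquad\partial_YR>0,\qquad N_0>0,\qquad g_k=N_k/N_0 .
$$

*Proof.* Let $A=\mathbb R[w]$. Let $\mathbb K=\mathbb R(w)(g_1,\dots,g_m)$, of degree $\nu$ over $\mathbb R(w)$, and let $B$ be the integral closure of $A$ in $\mathbb K$. It is a finite $A$-module. Its elements are analytic on $\Omega$, because rings of analytic germs are integrally closed.

Fix $w_0\in\Omega$, and let $\mathfrak m\subset B$ be the ideal of elements vanishing at $w_0$. The completion of a local ring of a normal variety is a domain (Zariski and Samuel, 1960, Ch. VIII, §13). Taylor expansion maps the $n$-dimensional domain $\widehat{B_{\mathfrak m}}$ onto $\mathbb R[[w-w_0]]$, so it is an isomorphism. In particular $A$ is dense in $B_{\mathfrak m}$.

Let $\iota_1,\dots,\iota_\nu$ be the embeddings of $\mathbb K$ into a Galois closure over $\mathbb R(w)$, with $\iota_1$ the inclusion. Let $\tilde B$ be the integral closure of $A$ in that field. For each $w\in\Omega$, extend evaluation at $w$ to a homomorphism $\pi_w:\tilde B\to\mathbb C$. The characteristic polynomial of an element $e\in B$ has coefficients in $A$. Its roots at $w$ are the numbers $\pi_w\iota_ke$, the first of which is $e(w)$.

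For $k\ne1$, the kernel of $\pi_{w_0}\iota_k$ differs from $\mathfrak m$. Otherwise $\iota_k$ and $\iota_1$ would be local homomorphisms from $B_{\mathfrak m}$ to the localization of $\tilde B$ at $\ker\pi_{w_0}$. They agree on the dense subring $A$, so they would be equal.

The Chinese remainder theorem now gives $e\in B$ whose roots at $w_0$ are $1,0,\dots,0$, in this order. For $w$ near $w_0$, its first root is within $1/4$ of $1$ and the others are within $1/4$ of $0$.

Cover $X$ by finitely many such neighborhoods, with elements $e_\beta$. Approximate a subordinate partition of unity, uniformly on $X$, by polynomials $\rho_\beta$, and put $y=\sum_\beta\rho_\beta e_\beta$. All roots of all $e_\beta$ are bounded on $X$. For a close enough approximation, $y(w)$ is within $1/3$ of $1$ and the other roots of $y$ are within $1/3$ of $0$.

Thus $y(w)$ is a simple root of the characteristic polynomial $R_0$ of $y$, for every $w\in X$. Take $R=R_0\,\partial_YR_0$.

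Having a simple root, $R_0$ is the minimal polynomial of $y$, so $y$ generates $\mathbb K$. For $w_0\in X$, the local ring of $A[y]$ at $(w_0,y(w_0))$ has completion $\mathbb R[[w-w_0]]$. Each $g_k$ lies in both this completion and the fraction field, hence in the local ring, by faithful flatness. So the $g_k$ have a common denominator in $A[y]$ that is nonzero at $w_0$. By compactness, a finite sum of squares of such denominators is positive on $X$. Take this sum as $N_0$. ∎

**Part 1.** Let $\mathcal Q=\{q:q_{ik}\ge\varepsilon_0\text{ for all }i,k\}$. Apply Lemma C.1 to the functions $T_{ik}$ on $X=\Theta\times\mathcal Q$, with $w=(\psi,q)$ in affine coordinates. By redefining one numerator for each $i$, we may assume that $\sum_kN_{ik}=N_0$ identically.

Choose $\rho>0$ such that $\partial_YR>0$, $N_0>0$ and $N_{ik}>\varepsilon_0N_0$ whenever $w\in X$ and $|Y-y(w)|\le2\rho$. Choose a polynomial $p$ with $|p-y|<\rho$ on $X$, and substitute

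$$
Y=p(w)+\rho(2u-1),\qquad 0\le u\le1 .
$$

Then $R$ is a polynomial in $(w,u)$ with $\partial_uR>0$. It has one zero $u^*(w)\in(0,1)$, which is analytic in $w$. For a constant $\gamma>0$, consider

$$
\dot q_{ik}=N_{ik}-N_0\,q_{ik},\qquad\dot u=-\gamma R . \tag{12}
$$

Its steady states in $\mathcal Q\times[0,1]$ are given by $u=u^*$ and $q=T$. By Lemma 6.1 they are interior and correspond exactly to the BP fixed points. The correspondence is continuous.

*Mass action.* Introduce species $Q_{ik}$ with concentrations $x_{ik}=q_{ik}-\varepsilon_0$ and totals $M_i=1-\varepsilon_0|E_i|>0$. Introduce $U_1$ and $U_0$ with concentrations $u$ and $1-u$. For any constant $M'$, the following conversions produce (12):

| Conversion | Rate per unit of the converted species |
|---|---|
| $Q_{il}\to Q_{ik}$ | $(N_{ik}-\varepsilon_0N_0)/M_i$ |
| $U_0\to U_1$ | $M'u-\gamma R$ |
| $U_1\to U_0$ | $M'(1-u)+\gamma R$ |

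We have $R<0$ at $u=0$ and $R>0$ at $u=1$. So for large $M'$, all the listed polynomials are positive on $X\times[0,1]$.

Homogenize them in each bundle using the conserved totals, and apply Fact B.3. On the class, each becomes a sum of monomials in the concentrations, with coefficients that are polynomial in $\psi$ and positive on $\Theta$. Each monomial defines a mass-action reaction, namely the listed conversion with the species of the monomial as catalysts. The resulting network has rank $\delta+1$, and $\mathcal Q\times[0,1]$ is forward invariant.

*Convergence.* Put $e=u-u^*(w)$, $f=T-q$ and $V=\bar F_\psi(q)+e^2$. By compactness, $\dot q=N_0f+O(|e|)$, and $eR$ is at least a positive constant times $e^2$. With (11), this gives

$$
\dot V\le-c|f|^2-c\gamma e^2+C|e|\,(|f|+|e|),
$$

where $c,C>0$ do not depend on $\gamma$ or $\psi$. For large $\gamma$ we get $\dot V\le-c'(|f|^2+e^2)$ with $c'>0$. Both $\nabla V$ and the vector field are $O(|f|+|e|)$, so Fact B.2 gives (C3).

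**Part 2.** Now use one coordinate $q_i$ per variable of $D$, so that $\mathcal Q=[\varepsilon_0,1-\varepsilon_0]^D$. We claim that for every $\eta>0$ there is a vector $g(\psi,q)$ of polynomials in $q$, of bounded degree and with coefficients continuous in $\psi$, such that

$$
|g-f|\le\eta\,|f|\quad\text{on }\Theta\times\mathcal Q . \tag{13}
$$

The claim suffices. For small $\eta$, the fields $g$ and $f$ have the same zeros, and (11) gives $\nabla\bar F_\psi\cdot g\le-c|f|^2$. Each $g_i+q_i$ is close to $T_i$, so it lies in $(\varepsilon_0,1-\varepsilon_0)$. The construction of Part 1 then applies without $U_0$ and $U_1$, with $N_0=1$ and numerators $g_i+q_i$ and $1-g_i-q_i$.

Condition (13) is convex in $g$. By a partition of unity, it is enough to prove it for $\psi$ near a given $\psi_0$.

We use Theorem A of Watanabe (2026b): an Ising model with finite real couplings and fields on a finite loopless multigraph has finitely many admissible complex BP fixed points. Admissible means that the message ratios are finite and nonzero and that the update denominators and belief normalizers are nonzero. Every positive binary pairwise model is such an Ising model, once one-variable terms are moved into the fields.

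The clamped messages of Lemma 6.1 extend holomorphically near $\mathcal Q$. A complex zero of $f(\psi_0,\cdot)$ close to $\mathcal Q$ therefore gives an admissible fixed point whose beliefs on $D$ are that zero. Hence $f(\psi_0,\cdot)$ has finitely many zeros in $\mathcal Q$, and each is isolated over $\mathbb C$.

Let $q^*$ be one of them. By the Weierstrass finiteness theorem, the ring of analytic germs at $(\psi_0,q^*)$, modulo the components of $f$, is a finite module over the germs in $\psi$. So, for each $i$, the ideal $(f)$ contains a monic polynomial in $q_i$ with coefficients analytic in $\psi$. By Weierstrass preparation, we may take it to be a power of $q_i-q_i^*$ at $\psi_0$.

Let $p_i(\psi,q_i)$ be the product of these polynomials over all zeros $q^*$. Then $|p_i|\le C|f|$ near each $(\psi_0,q^*)$. Away from these points $|f|$ is bounded below. So the bound holds on $\mathcal U\times\mathcal Q$, for a small compact neighborhood $\mathcal U$ of $\psi_0$.

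Choose complex rectangles around $[\varepsilon_0,1-\varepsilon_0]$ on whose product $f$ is holomorphic. After shrinking $\mathcal U$, they contain all roots of the $p_i$. Weierstrass division, in one variable at a time, gives

$$
f=g_0+\sum_{i\in D}p_ih_i ,
$$

where $g_0$ is polynomial in $q$ with analytic coefficients, and the $h_i$ are real analytic. Replace each $h_i$ by a polynomial $\tilde h_i$ that is uniformly close to it on $\mathcal U\times\mathcal Q$. The resulting $g$ satisfies $|g-f|\le C|f|\sum_i|\tilde h_i-h_i|$, which proves (13). ∎

## D Examples

**Example D.1 (Five spins need rank two).** Take spins $x_i=\pm1$ on $K_5$, with tables

$$
\psi_{ii'}(x_i,x_{i'})=1+\theta_i\theta_{i'}x_ix_{i'}.
$$

Fix $t$ with $1/\sqrt2<t<1$, and start at $\theta=(t,t,t,t,t)$. The model has two oppositely magnetized global minimizers $b^+$ and $b^-$.

Move $\theta_1$ from $t$ to $-t$, then $\theta_2$, and so on. At every moment, four spins form a copy of $K_4$ with interactions of strength $t^2$. Up to signs, this copy supports messages of magnetization $z=\sqrt{2t^2-1}$, the positive solution of $z=t^2(z\oplus z)$. As in the proof of Proposition 5.3, the two minimizers move continuously and stay distinct.

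Each stage reverses the preferred sign of one spin. After five stages the tables are the initial ones, while $b^+$ and $b^-$ have changed places. Two points moving continuously on a line cannot change places without meeting, so rank one is impossible.

The sign changes matter. With positive couplings only, the fixed points on $K_5$ are strictly ordered in every coordinate (Watanabe, 2026b, Proposition 4.2), and a single belief separates them.

Deleting two vertices of $K_5$ leaves a triangle, so $\delta=2$. Theorem 6.3 gives a convergent mass-action realization with $4$ species and rank $2$. The Napp–Adams network has $120$ species and rank $80$, and no SP–B retraction applies to it.
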